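# A Short Proof of the Working Set Bound for DWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Wong introduced a dynamic working set method (DWS) for minimizing $\frac12\|Ax-b\|^2+\eta\|x\|_1$. For $\|A\|\le 1$ and $\|b\|=1$, their main theorem bounds the number of variables that DWS releases before the additive error drops to $\varepsilon/\eta^2$. We derive this theorem from one elementary lemma, which shows that $O(1/\varepsilon)$ iterations suffice. The proof is self-contained. It also removes the logarithmic factors and the dependence on the sparsity from the bounds.

## 1 Introduction

In compressed sensing, a sparse signal in $\mathbb R^n$ is observed through a matrix $A\in\mathbb R^{k\times n}$. A standard way to estimate it from the observations $b\in\mathbb R^k$ is to minimize

$$F(x)=f(x)+\eta\|x\|_1,\qquad\text{where } f(x)=\tfrac12\|Ax-b\|^2 .$$

The algorithm DWS of Cheng and Wong [1] solves a sequence of restrictions of this problem, each to a *working set* of variables. After each one, it discards the variables that are zero and releases some new ones. Theorem 1 of [1] bounds the total number of releases needed to reach a given error.

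We work in the setting of that theorem. Thus $\|A\|\le1$, the scale is chosen so that $\|b\|=1$, and $\eta=\alpha\|A^tb\|_\infty>0$ with $\alpha\in(0,1)$. The number $s$ of non-zero coordinates in the optimal solution is less than both $k$ and $n$.

**Related work.** The proof in [1], the only one known to us, uses ten lemmas. It builds a descent direction from many released variables and controls its angle with a projected subgradient. It then treats iterations with few and with many releases separately.

Our argument follows the standard analysis of greedy methods instead. The closest model is the analysis of fully corrective greedy selection by Shalev-Shwartz, Srebro, and Zhang [6], and Lemma 1 adapts their one-step estimate to an objective with an $L_1$ penalty. Inequality (4) below is essentially the Lasso duality gap bound, for which see Dünner et al. [2].

An $O(1/r)$ error after $r$ iterations is also known for related algorithms on penalized problems. These include greedy coordinate descent [3] and generalized conditional gradient methods [5, 7]. The active point method analyzed by Pieper and Walter [5] is essentially DWS with one release per iteration. We claim no novelty for this type of rate, and our proofs invoke none of these results.

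**Our contributions.** We observe that the theorem of [1] follows from an iteration count, and that this count needs only the best variable released in each iteration. Because DWS solves each restricted problem exactly, the count takes one convexity inequality and one coordinate step. It needs neither the step size rules of conditional gradient methods nor the separate treatment of good and bad steps in [3].

The resulting bounds are stronger than those of [1]. DWS has a base increment $\tau$ and a growth factor $h$. We show that the number of releases is $O(k/\varepsilon)$ for every $h$, and $O(\tau/\varepsilon)$ when $h\le 2^{O(\varepsilon)}$.

**Notations.** We write $(x)_i$ for coordinate $i$ of $x$, $\operatorname{supp}(x)$ for $\{i:(x)_i\ne0\}$, and $e_i$ for the $i$-th standard basis vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We fix a minimizer $x_*$ of $F$.

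## 2 Algorithm DWS

We recall the algorithm from [1]. Its parameters are $h\in(1,2]$, $\tau\in[k]$, and $p_0\in[n]$. At a solution $x_r$, the *weight* of an index $j$ is $|(\nabla f(x_r))_j|$, and $E_r$ is the set of indices whose weight exceeds $\eta$. Ties in weight are broken arbitrarily.

DWS starts from $x_0=0$ and $a_0=0$, and performs the following steps for $r=0,1,2,\dots$

1. If $E_r=\emptyset$, return $x_r$.
2. If $r\ge1$, find the least integer $m\ge-1$ with $|\operatorname{supp}(x_r)|\le|\operatorname{supp}(x_{r-1})|+h^m\tau$, and put $a_r=\min\{m+1,\,a_{r-1}+1\}$.
3. Put $\tau_{r+1}=\min\{\lfloor h^{a_r}\tau\rfloor,\,k,\,|E_r|\}$.
4. If $r=0$, form $W_1$ from the $p_0$ heaviest indices in $[n]$. Otherwise, form $W_{r+1}$ from $\operatorname{supp}(x_r)$ and the $\tau_{r+1}$ heaviest indices in $E_r$.
5. Let $x_{r+1}$ minimize $F$ over the vectors supported in $W_{r+1}$.

Step 3 fixes two conventions that [1] leaves implicit: the rounding and the value of $\tau_1$. Rounding up would at most double our bound on $\sum_i\tau_i$, and taking $\tau_1=p_0$ would add at most $p_0$ to it.

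Step 2 gives $0\le a_r\le r$ by induction, so

$$1\le\tau_i\le\min\{k,\;h^{i-1}\tau\}. \tag{1}$$

In particular, whenever $E_r\neq\emptyset$, the set $W_{r+1}$ contains $\operatorname{supp}(x_r)$ and an index of maximum weight. This includes the case $r=0$.

## 3 Theoretical analysis

Let $\Delta_r=F(x_r)-F(x_*)$. Lemma 1 measures the progress of one iteration, and Theorem 1 counts the iterations and releases. Corollary 1 is the statement in [1].

**Lemma 1.** *If $\Delta_r>0$, then DWS does not stop at $x_r$, and $\Delta_r-\Delta_{r+1}\ge2\eta^2\Delta_r^2$.*

*Proof.* Let $\gamma=\nabla f(x_r)$ and $v=\|\gamma\|_\infty-\eta$. We show that $v\ge 2\eta\Delta_r$ and that the next iteration gains at least $v^2/2$.

Take any $i\in\operatorname{supp}(x_r)$; there is none if $r=0$. As a function of coordinate $i$ alone, $F$ is differentiable at $x_r$, and it is minimized there by step 5. Hence

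$$(\gamma)_i=-\eta\operatorname{sign}((x_r)_i)\qquad\text{for all } i\in\operatorname{supp}(x_r). \tag{2}$$

Multiplying by $(x_r)_i$ and summing gives

$$\langle\gamma,x_r\rangle+\eta\|x_r\|_1=0. \tag{3}$$

By the convexity of $f$ and (3),

$$\Delta_r\le\langle\gamma,x_r-x_*\rangle+\eta\|x_r\|_1-\eta\|x_*\|_1=-\langle\gamma,x_*\rangle-\eta\|x_*\|_1\le v\|x_*\|_1 . \tag{4}$$

Thus $v>0$, so $E_r\ne\emptyset$ and DWS continues. Since $\eta\|x_*\|_1\le F(x_*)\le F(0)=\frac12$, inequality (4) also gives $v\ge2\eta\Delta_r$.

Choose $j\in W_{r+1}$ of maximum weight, so that $|(\gamma)_j|=\eta+v$. The vector $y=x_r-v\operatorname{sign}((\gamma)_j)\,e_j$ is supported in $W_{r+1}$, and $\|y\|_1\le\|x_r\|_1+v$. Expanding the quadratic $f$ and using $\|Ae_j\|\le1$, we obtain

$$F(x_{r+1})\le F(y)\le F(x_r)-v(\eta+v)+\tfrac12v^2\|Ae_j\|^2+\eta v\le F(x_r)-\tfrac12v^2 .$$

Therefore $\Delta_r-\Delta_{r+1}\ge\frac12v^2\ge2\eta^2\Delta_r^2$. ∎

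**Theorem 1.** *For every $\varepsilon>0$, DWS reaches a solution with error at most $\varepsilon/\eta^2$. If $x_{\kappa+1}$ is the first such solution, then*

$$\kappa<\frac1{2\varepsilon}\qquad\text{and}\qquad\sum_{i=1}^{\kappa}\tau_i\le\frac1{2\varepsilon}\,\min\bigl\{k,\;h^{1/(2\varepsilon)}\tau\bigr\}.$$

*Proof.* Suppose that $\Delta_0,\dots,\Delta_r$ all exceed $\varepsilon/\eta^2$. For each $i<r$, Lemma 1 gives $\Delta_{i+1}\le\Delta_i$ and

$$\frac1{\Delta_{i+1}}-\frac1{\Delta_i}=\frac{\Delta_i-\Delta_{i+1}}{\Delta_i\Delta_{i+1}}\ge\frac{2\eta^2\Delta_i}{\Delta_{i+1}}\ge2\eta^2 .$$

Summing yields $2\eta^2r\le1/\Delta_r<\eta^2/\varepsilon$, so $r<1/(2\varepsilon)$. By Lemma 1, DWS cannot stop while the error is positive. Hence $x_{\kappa+1}$ exists and $\kappa<1/(2\varepsilon)$. By (1), each of $\tau_1,\dots,\tau_\kappa$ is at most $\min\{k,\,h^{1/(2\varepsilon)}\tau\}$, which gives the bound on their sum. ∎

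**Corollary 1 (Theorem 1 of [1]).** *Let $\kappa$ be as in Theorem 1.*

*(i) If $h\le2^{O(\varepsilon/(\ln n\,\ln(\eta/\varepsilon)))}$, then $\sum_{i=1}^\kappa\tau_i=O\bigl(\frac1\varepsilon(s+\tau)\log(s+\tau)\log\frac\eta\varepsilon\bigr)$.*

*(ii) For every $h$, $\sum_{i=1}^\kappa\tau_i=O\bigl(\frac1\varepsilon k\log k\log\frac\eta\varepsilon\bigr)$.*

*Proof.* We may assume $\kappa\ge1$, as the sum is empty otherwise. Then $\varepsilon/\eta^2<\Delta_0\le\frac12$. Together with $\eta\le\|A^tb\|\le1$, this gives $\eta/\varepsilon>2$. Also $x_*\ne0$ because $\Delta_0>0$, so $s\ge1$. Thus $\eta/\varepsilon$, $s+\tau$, $k$, and $n$ are all at least 2, and every logarithm in the statement is bounded below by a positive constant.

The hypothesis of (i) therefore implies $h^{1/(2\varepsilon)}=O(1)$, and Theorem 1 bounds the sum by $O(\tau/\varepsilon)$. For every $h$, Theorem 1 bounds it by $k/(2\varepsilon)$. These two bounds imply (i) and (ii). ∎

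*Remark 1.* The estimate $\|x_*\|_1\le1/(2\eta)$ also appears in [1], where it is weakened to a Euclidean bound. One must then compare the progress with the Euclidean norm of a subgradient on up to $s+\tau_{r+1}$ coordinates. Inequality (4) keeps the $L_1$-norm, whose dual norm is attained at a single coordinate. This is why $s$ and the angle estimates disappear.

*Remark 2.* In [1], the theorem is used to bound the sizes of the working sets and support sets. These sizes can also be bounded directly, by the usual count of active Lasso variables (see Meinshausen and Yu [4]). Let $r\ge1$. By (2) and the definition of $E_r$, every index in $W_{r+1}$ has weight at least $\eta$ at $x_r$. Hence

$$\eta^2|W_{r+1}|\le\|A^t(Ax_r-b)\|^2\le\|Ax_r-b\|^2\le2F(x_r)\le2F(0)=1 .$$

Unless $x_0=0$ already has error at most $\varepsilon/\eta^2$, we have $\varepsilon/\eta^2<\frac12$, that is, $1/\eta^2<1/(2\varepsilon)$. Every working set and support set then has size at most $\max\{p_0,\,1/(2\varepsilon)\}$. This holds for all $h$ and $\tau$, so $\varepsilon$ need not be known in advance.
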